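# Stable two-cluster bursting in the mean-field theory of balanced neural networks at large in-degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the collective oscillations of a sparse inhibitory network of identical quadratic integrate-and-fire (QIF) neurons, with common in-degree $K$ and balanced scaling of the parameters. Two mean-field descriptions are considered: the self-consistent Fokker–Planck equation and the full shot-noise equation. For any fixed positive drive and coupling, and all sufficiently large $K$, we prove that each equation has a locally exponentially stable limit cycle. The two cycles have the same limit as $K\to\infty$, which we determine. The frequency approaches that of an uncoupled neuron, and each population burst recruits one half of the neurons. The bursts have height of order $K^{1/2}$, width of order $K^{-1/2}$ and a parameter-free shape. Between bursts, the rescaled membrane potential has density proportional to $(1+z^4)^{-1/2}$. The coefficient of variation of the interspike intervals tends to zero.

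**Recurrent inhibition is expected to cancel a strong excitatory drive and leave a weak, irregular activity. Simulations of QIF networks show instead that high connectivity produces short population bursts. We show how the mean-field equations organize such bursts when the connectivity diverges. Without fluctuations the dynamics has infinitely many conserved quantities. The fluctuations generated by the network select a state in which two equal groups of neurons fire in alternation, and they also make this state stable.**

## I. Introduction

Balanced networks are a standard explanation of irregular cortical firing [1], and sparse inhibitory networks are known to support collective oscillations (COs) [2]. For QIF neurons, COs arise even with instantaneous synapses [3]. The exact firing-rate equations [4], which neglect current fluctuations, do not produce an attracting cycle in this setting.

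Di Volo, Segneri, Goldobin, Politi and Torcini [5] showed that a self-consistent Fokker–Planck equation (FPE) reproduces these COs. Their simulations suggested that frequency and mean firing rate both grow as $K^{1/4}$. Taking from the numerics that a $K$-independent fraction of neurons fires in each burst, they argued that the burst height grows as $K^{1/2}$, and asked for a more rigorous derivation. They also expected single neurons to remain irregular at large $K$.

The theory was later extended to shot noise [6,7]. In all the simulations of Ref. [7], the CO frequency is at least twice the firing rate. Two clusters firing in alternation were observed numerically in globally coupled QIF networks with external noise [8]. Related mathematical work includes Hopf bifurcations for neurons with escape noise [9], delay-induced oscillations of leaky neurons [10], and the linear FPE with superlinear drift [11].

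Here we construct a large-$K$ cycle and prove its stability, for both the FPE and the shot-noise equation, at any fixed positive drive and coupling. On this cycle the exponents proposed in Ref. [5] are correct, the fraction of neurons per burst tends to $1/2$, and single neurons become regular. The results concern the mean-field equations with homogeneous in-degree, and the stability is local.

We use the Möbius variables of Watanabe and Strogatz [12], in a form related to that of Ref. [13]. In these variables the noise acts in short episodes, one between each pair of bursts. Two consecutive episodes combine into the diffusion that governs the band-centre anomaly of Anderson localization [14]. That diffusion and its invariant density are classical. Our task is to show that the network can tune itself to this resonance, and that the tuned state is stable.

Section II presents the models, the theorem and the moving frame. Section III treats the limit of infinite in-degree. The cycle is constructed in Section IV, and its stability is proved in Section V. Section VI discusses the result and open problems. Appendix A contains a mixing estimate valid for both types of noise.

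## II. Methods

### A. The mean-field models

Fix $i_0,g_0>0$ and put $I=i_0\sqrt K$, $J=g_0\sqrt K$. A neuron obeys $\dot V=V^2+I$ and is reset from $+\infty$ to $-\infty$. It receives inhibitory kicks of size $J/K$ at Poisson rate $K\nu(t)$. The density $P(V,t)$ then satisfies [6,7]
$$\partial_tP+\partial_V[(V^2+I)P]=K\nu\,[P(V+J/K)-P(V)],\tag{1}$$
with firing rate $\nu=\lim_{|V|\to\infty}V^2P$. The diffusion approximation is the FPE of Ref. [5],
$$\partial_tP+\partial_V[(V^2+I-J\nu)P]=\tfrac12g_0^2\nu\,\partial_V^2P.\tag{2}$$

Set $V=\tan(\vartheta/2)$, $\rho=(1+V^2)P/2$ and $Y\rho=\partial_\vartheta[(1+\cos\vartheta)\rho]$. Both equations become equations on the circle:
$$\partial_t\rho=-\partial_\vartheta[(1-\cos\vartheta)\rho]-IY\rho+\nu\,\mathcal C\rho,\qquad \nu=2\rho(\pi).\tag{3}$$
Here $\mathcal C=K(e^{JY/K}-1)$ for (1), and $\mathcal C=JY+g_0^2Y^2/2$ for (2).

We write $\|\cdot\|_m$ for the $H^m$ norm and $\|\cdot\|$ for the $L^2$ norm. Limits refer to $K\to\infty$, and $C,c$ are positive constants independent of $K$ unless stated otherwise. Estimates in $H^m$ hold for each fixed $m$ once $K$ is large. Only finitely many $m$ are needed.

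### B. Indicators and main result

On a periodic solution, we define the interspike interval (ISI) by choosing a spike time with density proportional to $\nu(t)$ and waiting for the next spike of that neuron. The coefficient of variation $CV$ is its standard deviation divided by its mean.

Define a probability density on $\mathbb R/\pi\mathbb Z$ by
$$f_*(\theta)=\frac{c_*}{\sqrt{\sin^4\theta+\cos^4\theta}},\qquad c_*=\frac{2\sqrt\pi}{\Gamma(1/4)^2}\simeq0.2697 .$$
By Lemma 1 below, there is a unique positive solution $u_*$ of
$$u''+u=-f_*/u\ \text{ on }(0,\pi/2),\qquad u(0)=u(\pi/2)=0.\tag{4}$$
The burst profile $H_*$ is given parametrically by
$$H_*(\tau)=f_*(\varphi)u_*(\varphi)^2,\qquad \tau=\int_{\pi/4}^{\varphi}u_*^{-2}.$$
It is an even function on $\mathbb R$, with a single maximum and integral $1/2$.

**Theorem.** *Fix $i_0,g_0>0$ and consider either (1) or (2). For all sufficiently large $K$ there is a periodic solution $\rho_K$, of period $T$, with the following stability property. Every probability density sufficiently close to its orbit in $H^3$ generates a global solution, which stays close to the orbit and converges exponentially in $H^3$ to a time translate of $\rho_K$. The neighbourhood and the rate may depend on $K$.*

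*With a suitable origin of time, the following hold as $K\to\infty$.*

1. *$T\sqrt I\to\pi$ and $\int_0^T\nu\,dt\to1/2$. Hence the mean firing rate is asymptotic to $\sqrt{i_0}\,K^{1/4}/(2\pi)$.*
2. *$\sup_{|t|\le T/2}|\nu(t)/J-H_*(Jt)|\to0$. Hence the burst height is asymptotic to $H_*(0)g_0\sqrt K$.*
3. *Uniformly for $t/T$ in compact subsets of $(0,1)$,*
$$\nu(t)=\frac{2i_0+o(1)}{g_0\ln K\,\sin^2(\pi t/T)} .$$
*At these times there is a centre $V_c=-\sqrt I\,[\cot(\pi t/T)+o(1)]$ such that the density of $z=c_*(V-V_c)/\nu$ tends to $c_*(1+z^4)^{-1/2}$ in $L^1$.*
4. *$\mathrm{ISI}/T\to2$ in mean square. In particular, $CV\to0$.*

### C. The moving frame

Put
$$\tau=Jt,\qquad \delta=\frac I{J^2}=\frac{i_0}{g_0^2\sqrt K},\qquad \Lambda=\ln(1/\delta).$$
Give each neuron a label $\theta\in\mathbb R/\pi\mathbb Z$ through
$$V=J\,[v+r\cot(\theta-\varphi)],\qquad r>0 .$$
Let $f$ be the density of the labels and $n=f(\varphi)$. Then $\nu=Jnr$. We let the frame evolve by
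$$\frac{dv}{d\tau}=v^2-r^2+\delta-nr,\qquad \frac{dr}{d\tau}=2vr,\qquad \frac{d\varphi}{d\tau}=r .$$
Substitution shows that a fixed label follows $\dot V=V^2+I-J\nu$. Thus only the fluctuations act on $f$.

Write $s_\varphi(\theta)=\sin^2(\theta-\varphi)$, $X_\varphi g=(s_\varphi g)'$ and $L_\varphi=X_\varphi^2$. On densities, $\partial_V$ corresponds to $-X_\varphi/(Jr)$. Define
$$L_{\varphi,h}=\frac{2}{h^2}\left(e^{-hX_\varphi}-1+hX_\varphi\right)=2\int_0^1(1-t)e^{-thX_\varphi}L_\varphi\,dt,\qquad L_{\varphi,0}=L_\varphi .$$
With $\varphi$ as time, the model becomes
$$r'=2v,\qquad v'=G:=\frac{v^2+\delta}{r}-r-n,\tag{5}$$
$$\partial_\varphi f=wL_{\varphi,h}f,\qquad w=\frac{n}{2Kr^2}.\tag{6}$$
Here $h=1/(Kr)$ for shot noise, and $h=0$ for the FPE.

Two structural facts will be used. First, $L_{\varphi,h}g$ vanishes to second order at $\theta=\varphi$. Therefore
$$\frac{d^j}{d\varphi^j}f(\varphi,\varphi)=(\partial_\theta^jf)(\varphi,\varphi),\qquad j=1,2.\tag{7}$$

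Second, the initial frame is arbitrary. We denote variations by hats. For $p\in\operatorname{span}\{1,\cos2\theta,\sin2\theta\}$, the variation at fixed $\tau$
$$\hat\varphi=p(\varphi),\quad \hat r=p'(\varphi)r,\quad \hat v=\tfrac12p''(\varphi)r,\quad \hat f=-(pf)'\tag{8}$$
leaves $P$ unchanged. Since $p'''=-4p'$, it also solves the linearized frame equations. It therefore solves the whole linearized system. We call these solutions *gauge modes*.

## III. The Limit of Infinite In-degree

### A. The population burst

With $u=\sqrt r$, Eq. (5) reads $u''+u=\delta u^{-3}-n/u$. Its Hamiltonian is
$$E=\frac{v^2+\delta+r^2}{2r}+\frac n2\ln r,\qquad E'=\frac{n'}2\ln r .$$

**Lemma 1.** *Problem (4) has a unique positive solution. It is symmetric about $\pi/4$. At both endpoints $v=uu'\to0$, and $E$ tends to the same finite value $E_*$.*

*Proof.* Start from $u(\pi/4)=u_0$, $u'(\pi/4)=0$. The solution is symmetric and concave. It reaches zero at a distance from $\pi/4$ which, by concavity, depends continuously on $u_0$. This distance tends to $0$ as $u_0\to0$ and to $\pi/2$ as $u_0\to\infty$. For some $u_0$ it equals $\pi/4$.

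If $u_1,u_2$ are two solutions, their difference $d$ satisfies $d''+d=f_*d/(u_1u_2)$. So $d/\cos(\varphi-\pi/4)$ has no positive maximum or negative minimum, and $d=0$.

Concavity makes $\ln u$ integrable. Hence $E$ has limits at the endpoints, and $u'^2=O(|\ln u|)$ there. ∎

### B. The silent stage

For now, regard $n\in C^2[-1,2]$ as a given function close to $f_*$. A *trough* is a point where $v=0$ and $r$ is small. Fix a small $v_1>0$. The *silent stage* is the part $|v|\le v_1$ of the orbit around a trough, and the rest is the *burst stage*.

In the silent stage we use $v$ as time and $(\varphi,E)$ as state. Then $r$ is the small root of
$$v^2+\delta=r(2E-r-n\ln r)=r(G+n+r).\tag{9}$$
The $r$-derivative of the middle expression is $G=2E-2r-n-n\ln r$. Uniformly as $v^2+\delta\to0$, we obtain $G\sim-n\ln(v^2+\delta)$ and
$$\partial_E\ln r=-\frac2G,\quad \partial_n\ln r=\frac{\ln r}{G},\quad \partial_EG=2+O(1/G),\quad \partial_nG=\frac Gn+O(1).\tag{10}$$
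The equations of motion are
$$\frac{d\varphi}{dv}=\frac1G,\qquad \frac{dE}{dv}=\frac{n'(\varphi)\ln r}{2G}.\tag{11}$$
We have $(\ln r)/G=-1/n+(2E-2r-n)/(nG)$. Thus the right-hand sides of (11), and their first derivatives in $(\varphi,E,n)$, extend continuously to $v=\delta=0$. In the burst stage, $r$ is bounded away from zero and (5) is regular.

It follows that, for $(x,E,n)$ near $(0,E_*,f_*)$, the orbit leaving a trough at $\varphi=x$ with energy $E$ reaches the next trough at
$$(\varphi_1,E_1)=\mathcal T_\delta(x,E;n).$$
The map $\mathcal T_\delta$ is $C^1$. Both it and its derivative are jointly continuous up to $\delta=0$, and $\mathcal T_\delta\to\mathcal T_0$ uniformly. For $\delta>0$ it preserves $dx\wedge dE$, being a Hamiltonian return map. By Lemma 1, $\mathcal T_0(0,E_*;f_*)=(\pi/2,E_*)$.

In the silent stage, the noise strength is $w\,d\varphi=W\,dv$, where
$$W=\frac{n(G+n+r)^2}{2KG\,(v^2+\delta)^2}.\tag{12}$$
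Substitute $v=\sqrt\delta\,y$ and use dominated convergence. Each half of a silent stage then carries mass $(1+o(1))\pi n^2\Lambda/(8K\delta^{3/2})$, where $n$ is evaluated at the trough. This mass concentrates at the trough. The burst stage carries only $O(1/K)$. Consequently
$$\varepsilon:=\int_x^{\varphi_1}w\,d\varphi\asymp K^{-1/4}\ln K,\qquad \sup h=O\!\left(\frac{\Lambda}{K\delta}\right)=o(\varepsilon).\tag{13}$$

### C. The averaged fluctuations

Suppose that the troughs lie at multiples of $\pi/2$. The noise then averages to
$$Lg=\tfrac12(L_0+L_{\pi/2})g=\tfrac12\big(\Delta(\Delta g)'\big)',\qquad \Delta^2=\sin^4\theta+\cos^4\theta .$$
Its invariant density is $f_*$, as in Ref. [14].

Let $Rg=g(\cdot+\pi/2)$ and $\Pi_\pm=(1\pm R)/2$. For $p=1,\cos2\theta,\sin2\theta$, denote $\gamma_p=-(pf_*)'$ by $\gamma_+,\gamma_-,\gamma_0$, respectively. With $L_\varphi'=\partial_\varphi L_\varphi$, define
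$$\mathcal J(x,\eta)=\frac{2\eta(0)}{c_*}L_0f_*+xL_0'f_* .$$
This will be the variation of one noise episode.

The commutator of $g\mapsto(pg)'$ with $L_\varphi$ equals $2p'(\varphi)L_\varphi-p(\varphi)L'_\varphi$. Apply it to $f_*$ at $\varphi=0,\pi/2$. When $Rp=\sigma p$, this gives $\Pi_\sigma\mathcal J(p(0),\gamma_p)=-L\gamma_p$. Hence, for all $x$ and $\eta$,
$$\Pi_+\mathcal J(x,\eta)=-xL\gamma_+,\qquad \Pi_-\mathcal J(x,\eta)=-xL\gamma_--\frac{\eta(0)}{\gamma_0(0)}L\gamma_0 .\tag{14}$$

We now use Jacobi functions of modulus $1/\sqrt2$, with quarter period $\mathsf K=1/(2c_*)$ and nome $e^{-\pi}$. Put $2\theta=\operatorname{am}\xi$. Then $\Delta=\operatorname{dn}\xi$ and $L\partial_\theta g=2\partial_\theta\partial_\xi^2g$. Moreover,
$$(\gamma_+,\gamma_-,\gamma_0)=-c_*\partial_\theta(\operatorname{nd}\xi,\operatorname{cd}\xi,\operatorname{sd}\xi).$$
The equations $\operatorname{nd}''=\frac32\operatorname{nd}-\operatorname{nd}^3$ and $\operatorname{cd}''=-\frac32\operatorname{cd}+\operatorname{cd}^3$ [15] yield
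$$L\gamma_\pm=-3(\operatorname{sd}^2\xi\pm1)\gamma_\pm .\tag{15}$$

### D. Linear response of the burst

Write the derivative of $\mathcal T_0$ at $(0,E_*;f_*)$ as $(x_1,e_1)=A_0(x,e)+B_0\eta$.

**Lemma 2.** *There are constants $a>|b|$ and a bounded functional $\ell$ on $C^2[0,\pi/2]$ such that this relation is equivalent to*
$$e=ax_1-bx+\ell(\eta),\qquad e_1=bx_1-ax+\ell\big(\eta(\pi/2-\cdot)\big).\tag{16}$$
*Furthermore, $\ell(\gamma_\pm)=b\mp a$. If $\eta\not\equiv0$ vanishes at both endpoints, then $\ell(\eta)>0$ in each of the following cases:*

- *$\eta\ge0$ on $[0,\pi/2]$;*
- *$\eta$ is antisymmetric about $\pi/4$, and $\eta\ge0$ on $[0,\pi/4]$.*

*Proof.* The variation $Z=\hat u/u$ at fixed $\varphi$ satisfies
$$-(u_*^2Z')'+2f_*Z=\eta,\tag{17}$$
an equation with a maximum principle.

Suppose $x=\eta(0)=0$. As $v\downarrow0$, Eqs. (10) and (11) give, at fixed $v$,
$$\hat n=O(v),\qquad \hat r/r=-2e/G+O(v),\qquad \hat G=2e+o(1),\qquad \hat\varphi=-(2e+o(1))\,v/G^2 .$$
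Since $2Z=\hat r/r-2v\hat\varphi/r$ and $v/r\sim G/v$, we find
$$Z=(e+o(1))/G\longrightarrow0.\tag{18}$$
Similarly, $Z\to0$ at $\pi/2$ if $x_1=\eta(\pi/2)=0$.

If $x=x_1=0$ and $\eta=0$, the maximum principle gives $Z=0$, and then $e=0$. So $\partial x_1/\partial e\ne0$, which proves the first relation in (16). The second follows from the reflection $\varphi\mapsto\pi/2-\varphi$.

For positivity, take $x=x_1=0$, so that $e=\ell(\eta)$. In the first case, $Z>0$ inside $(0,\pi/2)$. In the second, uniqueness makes $Z$ antisymmetric, and $Z>0$ on $(0,\pi/4)$. Let $Z_0$ be the variation with $x=0$, $e=1$, $\eta=0$. Comparison on $(0,\pi/8]$ gives $Z\ge cZ_0$ for some $c>0$. Equation (18) then gives $e\ge c$.

Finally, the gauge modes (8) have $\hat E=vp''/2+p'(r+n/2-E)$. For $p=1$ and $p=\cos2\theta$, they provide solutions with $x=1$, $x_1=\pm1$, $e=0$ and $\eta=\gamma_\pm$. Thus $\ell(\gamma_\pm)=b\mp a$. The positivity statement applies to $-\gamma_+$ and to $\gamma_-$, so $a>|b|$. ∎

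In particular, $A_0$ has eigenvalues $e^{\pm i\chi}$ with $\cos\chi=b/a\in(-1,1)$.

Let $\eta_{\rm odd}$ be the odd part of $\eta$ about $\theta=0$, and set
$$\ell_\pm(\eta)=\frac{\ell(\eta_{\rm odd})}{\ell(\gamma_\pm)},\qquad \ell_0(\eta)=\frac{\eta(0)}{\gamma_0(0)} .$$
All resolvents of $L$ below act on functions of zero mean.

**Lemma 3.** *For $i\in\{+,-,0\}$, the function $D_i(\lambda)=\ell_i\big((\lambda-L)^{-1}\gamma_i\big)$ has no zero in $\operatorname{Re}\lambda\ge0$.*

*Proof.* Put $z=\pi\xi/(2\mathsf K)$. The functions $\sin(jz)/\Delta$ and $\cos(jz)/\Delta$ are eigenfunctions of $L$, with eigenvalue $-\pi^2j^2/(2\mathsf K^2)$. The Fourier series of the Jacobi functions [15, Eqs. 22.11.4–6] give the following expansions.

| Function | Eigenfunctions | Modulus of the coefficient, up to a common factor |
|---|---|---|
| $\gamma_+$ | $\sin(jz)/\Delta$, $j=2,4,\dots$ | $j/\cosh(\pi j/2)$ |
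| $\gamma_-$ | $\sin(jz)/\Delta$, $j=1,3,\dots$ | $j/\sinh(\pi j/2)$ |
| $\gamma_0$ | $\cos(jz)/\Delta$, $j=1,3,\dots$ | $j/\cosh(\pi j/2)$ |

By Lemma 2 and $|\sin jz|\le j|\sin z|$,
$$|\ell(\sin(jz)/\Delta)|\le\begin{cases} j\,\ell(\sin z/\Delta),& j\text{ odd},\\ (j/2)\,\ell(\sin(2z)/\Delta),& j\text{ even},\end{cases}$$
and the right-hand sides are positive. For $\operatorname{Re}\lambda\ge0$, the modulus of $\lambda+\pi^2j^2/(2\mathsf K^2)$ increases with $j$.

Therefore, in the series for $D_i$, the $k$-th term after the leading one is at most $2(2k+1)^2e^{-\pi k}$ times the leading term in modulus. These factors sum to less than $0.9$ over $k\ge1$. ∎

## IV. Emergence of Collective Oscillations

### A. Evolution of the labels

Take $(n,E,\beta)$ in a small fixed ball around $(f_*,E_*,0)$ in $C^2[-1,2]\times\mathbb R^2$. Follow (5) from a trough at $\varphi=0$ to the next trough. This defines $w,h,\varepsilon,\varphi_1$ and $E_1$.

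Put $\Phi=\pi/2+\beta\varepsilon$. Carry the measure $w\,d\varphi$ and the function $h$ from $[0,\varphi_1]$ to $[0,\Phi]$ by a dilation, and extend them periodically. Let $U(\varphi,\varphi_0)$ be the propagator of the linear equation (6) with these coefficients, and define
$$Ug=(U(\Phi,0)g)(\cdot+\Phi).$$

**Lemma 4.** *The following estimates hold uniformly on the ball.*

- *(a) For $0\le\varphi-\varphi_0\le2\pi$, $U(\varphi,\varphi_0)$ is bounded on $H^m$, and $\|U(\varphi,\varphi_0)g-g\|_m\le C\varepsilon\|g\|_{m+2}$.*
- *(b) $\|(U^2-1)g-2\varepsilon(L+\beta\partial_\theta)g\|_m\le o(\varepsilon)\|g\|_{m+4}$.*
- *(c) If $m\ge1$ and $g$ has zero mean, then $\|U^kg\|_m\le Ce^{-c\varepsilon k}\|g\|_m$.*

The proof is given in Appendix A.

By (c), $U$ has a unique invariant probability density $\tilde f\in H^m$. Let $f_\beta$ be the invariant density of $L+\beta\partial_\theta$, which is $\pi/2$-periodic. Parts (b) and (c) give
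$$\tilde f-f_\beta=(1-U^2)^{-1}(U^2-1)f_\beta\longrightarrow0\quad\text{in }H^m .$$
Also, $\partial_\beta f_\beta|_{\beta=0}=L^{-1}\gamma_+$.

### B. Self-consistent solution

Evolving $\tilde f$ gives a solution with $f(\theta+\Phi,\varphi+\Phi)=f(\theta,\varphi)$. Put $\tilde n(\varphi)=f(\varphi,\varphi)$. By (7), $\tilde n\to f_\beta$ in $C^2$, uniformly on the ball.

For fixed $K$, the function $\tilde n$ depends continuously on $(n,E,\beta)$, and $\tilde n''$ has a bounded Lipschitz constant. Thus
$$\mathcal H_K(n,E,\beta)=(n-\tilde n,\ \varphi_1-\Phi,\ E_1-E)$$
is a compact perturbation of the identity. It converges uniformly to
$$\mathcal H_\infty=\big(n-f_\beta,\ \mathcal T_0(0,E;n)-(\pi/2,E)\big),$$
which vanishes at $(f_*,E_*,0)$.

A vector $(\eta,e,\hat\beta)$ in the kernel of $D\mathcal H_\infty$ at this point satisfies
$$\eta=\hat\beta L^{-1}\gamma_+,\qquad x=x_1=0,\qquad e_1=e .$$
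This $\eta$ is antisymmetric about $\pi/4$, so (16) gives $\ell(\eta)=0$. Since $D_+(0)\ne0$, we obtain $\hat\beta=0$, and then $\eta=0$ and $e=0$.

The derivative is the identity plus an operator of finite rank, so it is invertible. The Leray–Schauder degree of $\mathcal H_\infty$ is therefore $\pm1$ on every sufficiently small ball. For large $K$, the map $\mathcal H_K$ has a zero, and these zeros can be chosen to converge to $(f_*,E_*,0)$.

At a zero the dilation is the identity, $n=f(\varphi,\varphi)$ is $\Phi$-periodic, and $E_1=E$. By (9), $r$ also returns to its initial value. We have obtained a solution of (5)–(6) for which $P$ is periodic. It satisfies
$$\Phi=\pi/2+o(\varepsilon),\qquad f(\cdot,\varphi)\to f_*\ \text{in }H^m\quad(0\le\varphi\le2\pi).\tag{19}$$
We choose $t=0$ at $\varphi=\pi/4$.

### C. Scaling laws

In the silent stage,
$$d\tau=\frac{G+n+r}{G}\,\frac{dv}{v^2+\delta},$$
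whereas the burst stage lasts $O(1)$ in $\tau$. Therefore $JT\sim\pi/\sqrt\delta$, that is, $T\sqrt I\to\pi$. Since $\nu\,dt=n\,d\varphi$, the number of spikes per neuron and period tends to $\int_0^{\pi/2}f_*=1/2$. This proves item 1.

In the burst stage, $\nu/J=nr$ converges to $H_*$. In the silent stage, both are $O(v_1^2)+o(1)$. Since $v_1$ can be arbitrarily small, item 2 follows.

For $v=\sqrt\delta\,y$ with $y$ bounded, the same time integral gives $y=-\cot(\pi t/T)+o(1)$. Equation (9) gives $\nu\sim J\delta(1+y^2)/\Lambda$, and $\Lambda\sim\frac12\ln K$. At these times $\varphi\to\pi/2$. Under $z=\cot\theta$, the measure $f_*\,d\theta$ becomes $c_*(1+z^4)^{-1/2}dz$. Taking $V_c=Jv$ proves item 3.

A neuron spikes when $\varphi-\theta$ crosses a multiple of $\pi$, which it can only do upwards. By (A1), its label moves by $o(1)$ during a $\varphi$-interval of length $2\pi$, with probability $1-o(1)$. This holds uniformly in the initial state. A spike at $\varphi_0$ is thus followed by one at $\varphi_0+\pi+o(1)$.

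The variable $\varphi_0$ has bounded density, proportional to $n$. It therefore stays away from the troughs with probability arbitrarily close to one, and $\mathrm{ISI}/T\to2$ in probability. Each $\varphi$-interval of length $2\pi$ contains a spike with conditional probability at least $1/2$. Hence $\mathrm{ISI}/T$ has uniform exponential tails, which proves item 4.

## V. Stability of the Collective Oscillations

### A. The linearized cycle

Linearize (5)–(6) around the periodic solution. At a trough, record the variations $y=(x,e)$ of $(\varphi,E)$ and $\eta$ of $f$, all at fixed $v=0$. Let $\mathcal M$ map these data to those at the next trough, followed by the shift by $\Phi$. It acts on $\mathcal X^3$, where $\mathcal X^m=\mathbb C^2\times H^m_0$ and the subscript indicates zero mean.

**Lemma 5.** *We have $\mathcal M=\mathcal M_0+\varepsilon\mathcal F$, where $\mathcal M_0(y,\eta)=(Ay+B\eta,U\eta)$. The matrix $A$ is real, $\det A=1$, and $(A,B)\to(A_0,B_0)$ in norm. For every fixed $m$, $\mathcal F$ converges in norm from $\mathcal X^3$ to $\mathcal X^m$, with limit*
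$$\mathcal F_0(y,\eta)=\tfrac12\big(B_0\mathcal J(x,\eta),\ R\mathcal J(x,\eta)+\mathcal J(x_1,R\eta)\big).\tag{20}$$
*Here $x_1$ is the first component of $A_0y+B_0\eta$.*

*Proof.* In the silent stage, at fixed $v$, we have $\hat n=\hat f(\varphi)+n'(\varphi)\hat\varphi$. Equations (10) and (12) give
$$\frac{\hat W}W=\frac{2\hat n}n+O\!\left(\frac{|\hat E|+|\hat n|}G\right),\qquad \hat h=O\big(h(|\hat E|+|\hat n|)\big).$$
Duhamel's formula reads $\hat f=U(\varphi,0)\eta+\varepsilon q$. The term $\varepsilon q$ is generated by the source
$$\big(\hat W L_{\varphi,h}+W\hat\varphi\,\partial_\varphi L_{\varphi,h}+W\hat h\,\partial_hL_{\varphi,h}\big)f\,dv,$$
together with a contribution $O(1/K)=o(\varepsilon)$ from the burst stage.

These sources differentiate only the periodic solution, which is bounded in high Sobolev norms. Thus $\|q\|_m$ is controlled by the variations of the frame and by $\sup\|\hat f\|_{C^1}$. Conversely, the variational equations of (5) and (11) bound the variations of the frame by $C(|y|+\sup\|\hat f\|_{C^1})$. For small $\varepsilon$ these estimates close, and all these quantities are $O(|y|+\|\eta\|_3)$.

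The measure $W\,dv/\varepsilon$ concentrates at the two troughs, with weight $1/2$ at each. There $\hat\varphi$ tends to $x$ and $x_1$, respectively. Also $\hat n$ tends to $\eta(0)$ and $\eta(\pi/2)$, because $f_*'$ vanishes at these points. Therefore $q\to\frac12\mathcal J(x,\eta)$ for $0<\varphi<\pi/2$, and the second trough adds $\frac12R\mathcal J(x_1,R\eta)$. The limits are uniform on the unit ball of $\mathcal X^3$. Shifting by $\Phi$ gives the second component of (20).

Let $A=D_{(x,E)}\mathcal T_\delta$. Let $B\eta$ be the response of $\mathcal T_\delta$ to the function $\varphi\mapsto(U(\varphi,0)\eta)(\varphi)$. By (7), Lemma 4(a) and interpolation, this function differs from $\eta$ by $o(1)\|\eta\|_3$ in $C^2$. Section III B gives the assertions about $A$ and $B$.

Finally, the response of the frame to $q$ is an integral of $q$ and $\partial_\theta q$, evaluated at $\theta=\varphi$, against bounded convergent kernels. Dominated convergence gives the first component of (20). ∎

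The gauge modes define an invariant subspace of $\mathcal M$, on which it acts as $p\mapsto p(\cdot+\Phi)$. This subspace has dimension three. Indeed, a gauge mode with zero trough data would be tangent to the orbit, whereas it leaves $P$ unchanged and $\partial_tP\neq0$. The corresponding multipliers are $1$ and $e^{\pm2i\Phi}=-1+o(\varepsilon)$.

**Proposition.** *For large $K$, these three multipliers account for the entire spectrum of $\mathcal M$ in $|\mu|\ge1$, counted with algebraic multiplicity.*

We prove this in the next two subsections. Since $\mathcal F$ is compact, Lemma 4(c) shows that the spectrum in $|\mu|>e^{-c\varepsilon}$ consists of isolated eigenvalues of finite multiplicity.

For bounded $\mu$ with $|\mu|\ge1-c\varepsilon/2$, Lemma 4(c) gives $\|(\mu-U)^{-1}\|\le C/\varepsilon$ on $H^m_0$. Combine this with the identity
$$(\mu^2-1)(\mu-U)^{-1}=\mu+U+(\mu-U)^{-1}(U^2-1).$$
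We obtain
$$\|(\mu-U)^{-1}g\|_m\le\frac{C}{|\mu^2-1|}\,\|g\|_{m+2}.\tag{21}$$
Using the identity once more, $(\mu-U)^{-1}\to(\mu_0-R)^{-1}$ from $H_0^{m+4}$ to $H_0^m$ whenever $\mu\to\mu_0\ne\pm1$.

The operators $\mathcal M$ are uniformly bounded. It thus suffices to consider sequences of eigenvalues with $|\mu|\ge1$ and $\mu\to\mu_0$.

### B. Fast modes

Suppose $\mu_0\ne\pm1$. By (21), an eigenvector satisfies $\|\eta\|_3=O(\varepsilon|y|)$. Normalize $|y|=1$ and pass to a subsequence. The limit of $y$ is an eigenvector of $A_0$. Hence we may write $\mu_0=e^{i\chi}$, and in the limit $x_1=\mu_0x$.

Put $\omega=L_0'f_*$, which is an odd function. By (20),
$$\eta/\varepsilon\to\tfrac x2(\mu_0-R)^{-1}(\mu_0+R)\omega .$$
The equation for $y$ becomes
$$\mu y=Ay+\varepsilon xB_0\varrho+o(\varepsilon),\qquad \varrho=\mu_0(\mu_0-R)^{-1}\omega .$$
The eigenvalue $\mu_A$ of $A$ near $\mu_0$ is simple and has modulus one. Pairing with its left eigenvector gives $\mu=\mu_A+\varepsilon d+o(\varepsilon)$. Here $d$ is the derivative at $t=0$ of the corresponding eigenvalue of $y\mapsto A_0y+txB_0\varrho$.

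Since $\varrho$ is odd, (16) gives the characteristic equation of this map:
$$a(\mu+\mu^{-1})-2b+t\,\ell(\varrho+\mu^{-1}R\varrho)=0 .$$
By (14), $\Pi_\pm\omega=-L\gamma_\pm$. Therefore
$$\varrho+\mu_0^{-1}R\varrho=i\cot(\chi/2)\,L\gamma_+-i\tan(\chi/2)\,L\gamma_- .$$
Differentiate the characteristic equation, and use $\cos\chi=b/a$ and $\ell(\gamma_\pm)=b\mp a$. With (15), we find
$$\frac d{\mu_0}=\frac12\sum_\pm\frac{\ell(L\gamma_\pm)}{\ell(\gamma_\pm)}=-\frac32\sum_\pm\frac{\ell(\gamma_\pm\operatorname{sd}^2\xi)}{\ell(\gamma_\pm)}<0 .\tag{22}$$
The constants $\pm1$ in (15) have cancelled. Both remaining ratios are positive by Lemma 2, because multiplication by $\operatorname{sd}^2\xi$ preserves the signs and symmetries of $\gamma_\pm$.

Thus $|\mu|<1$ for large $K$, a contradiction.

### C. Slow modes

Suppose $\mu_0=\sigma\in\{1,-1\}$. The matrix $\mu-A$ is uniformly invertible near $\sigma$. There the eigenvalues of $\mathcal M$ are, with multiplicity, the characteristic values of
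$$1-\varepsilon(\mu-\mathcal M_0)^{-1}\mathcal F.\tag{23}$$
By (21), they satisfy $|\mu-\sigma|\le C\varepsilon$. Write $\mu=\sigma(1+\varepsilon\lambda)$. Then $\lambda$ is bounded and $\operatorname{Re}\lambda\ge-o(1)$.

Lemma 4(b,c) and (19) give
$$\varepsilon(\mu-U)^{-1}=(\mu+U)\,\varepsilon(\mu^2-U^2)^{-1}\longrightarrow\sigma\Pi_\sigma(\lambda-L)^{-1}$$
from $H_0^{m+4}$ to $H_0^m$. The convergence is locally uniform in a half-plane $\operatorname{Re}\lambda>-c$. Hence (23) converges in norm to the identity minus an analytic operator of finite rank.

The range of that operator lies in the subspace
$$R\eta=\sigma\eta,\qquad y=(\sigma-A_0)^{-1}B_0\eta .$$
On this subspace, $x_1=\sigma x$ and $e_1=\sigma e$. Equation (16) then gives $x=\ell_\sigma(\eta)$. By (14) and (20), the limit of (23) acts there as
$$\eta\longmapsto\eta+\sum_i\ell_i(\eta)(\lambda-L)^{-1}L\gamma_i .$$
The sum contains $i=+$ when $\sigma=1$, and $i=-,0$ when $\sigma=-1$.

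The last two terms decouple by parity. Since $\ell_i(\gamma_i)=1$, the determinants are
$$\lambda D_+(\lambda)\quad(\sigma=1),\qquad \lambda^2D_-(\lambda)D_0(\lambda)\quad(\sigma=-1).$$
By Lemma 3, their only zero in $\operatorname{Re}\lambda\ge0$ is $\lambda=0$, of order one and two, respectively.

Choose a domain $\{|\lambda|<C_1,\ \operatorname{Re}\lambda>-c_1\}$ which contains all the eigenvalues under consideration, and whose closure contains no other zero. We apply the operator Rouché theorem [16]: an analytic Fredholm family that is invertible on a contour keeps its total multiplicity of enclosed characteristic values under sufficiently small analytic perturbations in norm.

Thus $\mathcal M$ has exactly one eigenvalue in this domain for $\sigma=1$, and two for $\sigma=-1$. They are the gauge multipliers, and the Proposition follows. ∎

### D. Nonlinear stability

Now fix a large $K$. Constants may depend on it, and we move the origin of time to a trough.

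A zero-mean perturbation of $\rho_K$ lifts to a variation of $f$ with the initial frame unchanged. Gauge modes do not affect $\rho$, and passing from a trough to a fixed time adds a tangent vector. The Proposition therefore implies that solutions of the linearization of (3) satisfy
$$\hat\rho(kT)=c_k\,\partial_t\rho_K(0)+O(\kappa^k\|\hat\rho(0)\|_3),\qquad \kappa<1,\tag{24}$$
where each $c_k$ is a bounded linear functional of $\hat\rho(0)$.

On any finite time interval, the nonlinear flow near $\rho_K$ exists, is unique and Lipschitz in $H^3$, and differs from its linearization by a quadratic remainder. For (1), this follows from the contraction principle, because $\mathcal C$ is bounded on $H^3$.

For (2), use the norm
$$\sup_t\|\hat\rho\|_3+\Big(\int\|Y\hat\rho\|_3^2\,dt\Big)^{1/2}.$$
The operator $Y+Y^*$ is bounded on $H^3$, and $\min\nu>0$ on the cycle. The energy inequality thus bounds this norm, for the linearized equation with source $Yg$, by $C(\|\hat\rho(0)\|_3+\|g\|_{L^2_tH^3})$. The nonlinear term is such a source, with $g=2\hat\rho(\pi)(J\hat\rho+g_0^2Y\hat\rho/2)$. This is bounded and quadratic in the chosen norm, so the contraction principle applies again.

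Start at a small distance $d_0$ from $\rho_K(0)$. By (24), at time $kT$ the distance from $\rho_K(c_k)$ is at most $C\kappa^kd_0+C_kd_0^2$, and $|c_k|\le C_kd_0$. Evolve for a further time $T-c_k$. Choosing first $k$ large and then $d_0$ small, the distance from $\rho_K(0)$ is now at most $d_0/2$.

Iteration gives global existence and exponential convergence to the orbit. The time shifts are summable, which gives the asymptotic phase. Data near any other point of the orbit reach this neighbourhood within one period. This completes the proof of the Theorem. ∎

## VI. Conclusions

At large in-degree, both mean-field equations have a stable cycle with the scaling proposed in Ref. [5], and the theorem identifies the prefactors. The mean firing rate is asymptotically half that of an uncoupled neuron, whatever the coupling. The mean inhibition is of order $K^{3/4}$ and exceeds the drive, so the cycle is not balanced on average. It exists for every fixed $i_0>0$, including the values for which the asynchronous state is mean-driven.

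The noise per cycle tends to zero, yet it changes the distribution at leading order. The limit $(1+z^4)^{-1/2}$ is not Lorentzian. Thus this cycle does not approach the Ott–Antonsen manifold, about which the circular-cumulant expansion [17] is made.

The approach to the limit can be slow. To leading order, the small parameter of the proof is
$$\varepsilon\simeq0.057\,g_0^3\,i_0^{-3/2}K^{-1/4}\ln(g_0^2\sqrt K/i_0).$$
At $K=10^4$ and $g_0=1$, this expression is about $0.03$ for $i_0=1$. It is about $10^2$ for $i_0=0.006$, the value used in Ref. [5]. The observation $CV\simeq0.8$ made there lies outside the asymptotic regime and does not conflict with item 4.

We have not obtained an explicit threshold for $K$, nor excluded other attractors. The crossover from $\varepsilon\gg1$ to $\varepsilon\ll1$, heterogeneous in-degrees, and the network with quenched connections remain to be analyzed.

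## Appendix A

We prove Lemma 4. Deforming Poisson arrival times to obtain regularity is an idea from the calculus of Carlen and Pardoux [18]. Here it gives a lower bound on a variance, uniform in $K$.

### 1. Random Möbius maps

Let $\mathsf N_\varphi$ be the nilpotent matrix whose projective action generates $s_\varphi\partial_\theta$. For shot noise, let $S$ be the compensated sum of jumps of size $h$, occurring at rate $2w/h^2$. For the FPE, let $dS=\sqrt{2w}\,dB$, with $B$ a Brownian motion. Solve
$$dM=\mathsf N_\varphi M_-\,dS,\qquad M(\varphi_0)=1 .$$
Since $\mathsf N_\varphi^2=0$, the matrix $M$ is a martingale in $SL(2,\mathbb R)$. Its projective action is the flow of the labels. Thus $U(\varphi,\varphi_0)g=\mathbb E[M_*g]$, where $M_*$ denotes push-forward of densities. In particular, $U$ is a contraction in $L^1$.

The Burkholder–Davis–Gundy inequalities and (13) give, on intervals of length at most $2\pi$,
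$$\mathbb E\sup|M-1|^p\le C_p\varepsilon^{p/2},\qquad p\ge2.\tag{A1}$$
The derivatives of the circle map grow at most polynomially in $|M|$, so the propagator is bounded on $H^m$. Duhamel's formula gives the rest of (a).

For (b), apply Duhamel's formula twice. The operator $L_{\varphi,h}-L_\varphi$ is $O(h)$ from $H^{m+3}$ to $H^m$. On $[0,2\Phi]$, the measure $w\,d\varphi/\varepsilon$ concentrates with unit mass at each of $0$ and $\pi/2$, modulo $\pi$. Finally, the shift by $2\Phi$ is $1+2\beta\varepsilon\partial_\theta+O(\varepsilon^2)$ from $H^{m+2}$ to $H^m$.

### 2. A variance inequality

Take the interval $[0,2\Phi]$. Let $\psi$ be the inverse of the circle map of $M=M(2\Phi)$, and put $F=g^{(m)}$.

After a change of variable, $\|\partial^mM_*g\|^2$ is a quadratic form in $g,\dots,g^{(m)}$. Its coefficients are smooth in $M$ and grow polynomially. Expand them at $M=1$. The linear term has zero expectation, so (A1) gives
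$$\mathbb E\|\partial^mM_*g\|^2\le\|F\|^2+C\varepsilon\|g\|_m^2 .$$
The chain rule and (A1) also give $\mathbb E\|\partial^mM_*g-F\circ\psi\|^2\le C\varepsilon\|g\|_m^2$. Subtracting the variance from the second moment, we get
$$\|\partial^mU^2g\|^2\le\|F\|^2+C\varepsilon\|g\|_m^2-\tfrac12\int\operatorname{Var}F(\psi(\theta))\,d\theta.\tag{A2}$$
We claim that, in terms of the Fourier coefficients $F_k$,
$$\int\operatorname{Var}F(\psi(\theta))\,d\theta\ge c\sum_k\min(1,\varepsilon k^2)|F_k|^2.\tag{A3}$$

### 3. Deformation of the noise

The interval contains two windows $\sqrt\delta\le v\le2\sqrt\delta$, located near $\varphi_*=0$ and $\varphi_*=\pi/2$. Choose one of them. Its $w$-mass is of order $\varepsilon$.

For shot noise, the expected number of kicks in the window is $N\asymp K\sqrt\delta/\Lambda$. Parametrize the window by the fraction $\zeta\in[0,1]$ of this expectation. With $h_0=\Lambda/(K\delta)$, Eqs. (5) and (9) give
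$$h\asymp h_0,\qquad -\partial_\zeta h\asymp h_0,\qquad \partial_\zeta\varphi=o(1),\qquad Nh_0^2\asymp\varepsilon .\tag{A4}$$

For $\alpha\in[0,1]$, deform the noise inside the window as follows.

- For shot noise, move each kick from $\zeta_i$ to $\zeta_i-\alpha N^{-1/2}\zeta_i(1-\zeta_i)$.
- For the FPE, add $\alpha\sqrt{2w/\varepsilon}\,d\varphi$ to $dB$.

The likelihood ratio of the deformed law, evaluated at the deformed sample, is respectively
$$\prod_i\big[1-\alpha N^{-1/2}(1-2\zeta_i)\big]^{-1},\qquad \exp\Big(\alpha\!\int\!\sqrt{2w/\varepsilon}\,dB+\alpha^2\!\int\! w/\varepsilon\,d\varphi\Big).$$

By Chebyshev's inequality and (A1), there is an event $\mathcal G$ of probability at least $1/2$ on which this ratio is bounded by $C$ for all $\alpha$, and $\sup|M-1|\le C\sqrt\varepsilon$. For shot noise we also require that the window contain at most $2N$ kicks, and that $\sum_i\zeta_i(1-\zeta_i)\ge N/7$. The bound on the likelihood ratio implies
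$$\mathbb E\big[1_{\mathcal G}\,|F(\psi_\alpha(\theta))-F(\psi_0(\theta))|^2\big]\le C\operatorname{Var}F(\psi(\theta)).\tag{A5}$$

We next differentiate $M$ with respect to $\alpha$. For shot noise, the kicks keep their order, and each kick commutes with the compensating drift at the same instant. Moving kick $i$ therefore inserts the factor
$$-N^{-1/2}\zeta_i(1-\zeta_i)\,\partial_\zeta(h\mathsf N_\varphi)$$
in the matrix product. For the FPE, the insertion is $2w\varepsilon^{-1/2}\mathsf N_\varphi\,d\varphi$.

On $\mathcal G$, the total size of these insertions is $O(\sqrt\varepsilon)$. A partial product ending at a kick has one additional boundary term, of size $O(h_0\sqrt N)=O(\sqrt\varepsilon)$. A continuity argument in $\alpha$ thus keeps these partial products within $O(\sqrt\varepsilon)$ of the identity. Using (A4), we conclude that
$$\partial_\alpha M=b_\alpha\,(\mathsf N_{\varphi_*}+o(1)),\qquad b_\alpha\asymp\sqrt\varepsilon .$$

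Hence $-\partial_\alpha\psi_\alpha(\theta)\asymp\sqrt\varepsilon$ whenever $\theta$ is at distance at least $\pi/10$ from $\varphi_*$. Integrate (A5) over these $\theta$ and over $\alpha$, and change variables to $\psi_0(\theta)$ and the displacement. This gives
$$\int\operatorname{Var}F(\psi(\theta))\,d\theta\ge\frac c{\sqrt\varepsilon}\int_0^{c\sqrt\varepsilon}\!\int_{\operatorname{dist}(\theta,\varphi_*)\ge\pi/8}|F(\theta-s)-F(\theta)|^2\,d\theta\,ds .$$
The regions belonging to the two windows cover the circle. Adding the two inequalities and applying Parseval's identity proves (A3).

### 4. Decay

In (A2), the term (A3) absorbs $C\varepsilon\|g\|_m^2$ at all frequencies above a fixed large number. The remaining frequencies are controlled by $\|g\|_{L^1}$. For small $\varepsilon$, therefore,
$$\|\partial^mU^2g\|^2\le(1-\varepsilon)\|\partial^mg\|^2+C\varepsilon\|g\|_{L^1}^2 .$$
Iterating and using the $L^1$ contraction, we obtain
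$$\|U^{4k}g\|_m\le Ce^{-\varepsilon k/2}\|g\|_m+C\|U^{2k}g\|_{L^1}.\tag{A6}$$

For $k\varepsilon$ bounded, part (b) and telescoping give
$$\|U^{2k}g-e^{2k\varepsilon(L+\beta\partial_\theta)}g\|_{L^1}\to0$$
for smooth $g$. By contraction and compactness, this holds uniformly on the unit ball of $H^m$, $m\ge1$.

The limiting diffusion is uniformly elliptic on the circle. It therefore decays exponentially in $L^1$ on functions of zero mean, uniformly for bounded $\beta$. Choose $k\varepsilon$ close to a sufficiently large constant. Then (A6) gives $\|U^{4k}g\|_m\le\frac12\|g\|_m$ for such functions, and iteration proves (c). ∎
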